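# Weak Stationarity of Multiple Integrals: an Exact Euler–Lagrange Inclusion for Integrands Nonsmooth in the Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral functionals on $W^{1,p}$, $1<p<\infty$, with Dirichlet data and locally Lipschitz integrands of $p$-growth are considered. Weak inf-stationarity is shown to imply an Euler–Lagrange inclusion in which the convex hull of the limiting subdifferential is replaced by its div-quasiconvex hull. If the integrand is nonsmooth only in the gradient, the inclusion is also sufficient, and the stationarity constant is the value of a dual variational problem. Clarke's inclusion characterizes stationarity throughout this class if and only if there are fewer unknown functions than independent variables. The new criterion also holds for Lipschitz variations.

**Keywords:** weak stationarity, nonsmooth calculus of variations, limiting subdifferential, Euler–Lagrange inclusion, compensated compactness

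## 1 Introduction

To understand a necessary optimality condition, one should know which points satisfy it. Kruger [14] settled this for the fuzzy Fermat rule. A lower semicontinuous function on an Asplund space satisfies this rule at a point exactly when it is *weakly inf-stationary* there, that is, when its rate of descent is not bounded away from zero nearby. An equivalent notion appears in Kummer [16]. For later developments, under the name *approximate stationarity*, see [5, 15].

This criterion involves subgradients at unknown nearby points. In the calculus of variations one wants instead a differential relation along the given function. We look for such a relation for

$$I(u)=\int_\Omega L(x,u(x),\nabla u(x))\,dx,\qquad u:\Omega\subset\mathbb R^n\to\mathbb R^m, \tag{1}$$

with fixed boundary values.

Let $K(x)$ be the limiting subdifferential of $L(x,\cdot,\cdot)$ at $(u^\circ(x),\nabla u^\circ(x))$. The standard necessary condition goes back to Clarke [6]. It asks for a matrix field $\sigma$ with

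$$(\operatorname{div}\sigma(x),\sigma(x))\in\operatorname{co}K(x). \tag{2}$$

For $n=1$ only the first component has to be convexified (Mordukhovich [18], Ioffe and Rockafellar [12]). For $n\ge2$, scalar problems are studied further in [3], and codifferentiable integrands in [8]. We know of no refinement of (2) for general Lipschitz integrands with $m,n\ge2$. The limiting subdifferential of $I$ does not supply one, because weak limits convexify (see [17] and Corollary 1.3).

In Kruger's criterion, however, the subgradients tend to zero *in norm*. This controls the divergences of the approximate multipliers, so their oscillations obey the restrictions of compensated compactness [21]. We are led to the inclusion

$$(\operatorname{div}\sigma(x),\sigma(x))\in K(x)^{\rm div}, \tag{3}$$

where $K^{\rm div}$ is the div-quasiconvex hull of $K$. For locally Lipschitz integrands of $p$-growth, $1<p<\infty$, we prove the following.

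- Inclusion (3) is necessary for weak inf-stationarity in $W^{1,p}$, and hence for local minimality.
- If $L$ is nonsmooth only in the gradient (assumption (A2) below), then (3) is also sufficient for weak inf-stationarity. The stationarity constant then has an exact dual formula, whether or not it vanishes.
- For $n=1$, (3) is the partially convexified inclusion. For $m<n$ it coincides with (2). For $m\ge n$ it is in general strictly stronger than (2).

Minimizers satisfy further conditions, such as those of Weierstrass type, which are not considered here. Exactness always refers to stationarity.

The hull and the tools for handling it come from the theory of $\mathcal A$-quasiconvexity [4, 11]. They are presented in Sections 2 and 3. The main theorem is in Section 4. Its sufficiency part relies on Alberti's Lusin-type theorem [2], which places the gradient of a nearby function at prescribed points of subdifferentiability on most of $\Omega$. Section 5 treats Lipschitz variations, whose space is not Asplund. Section 6 contains examples.

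Throughout, $\Omega$ is a bounded connected open set with Lipschitz boundary, $1<p<\infty$ and $q=p/(p-1)$. The space $\mathbb M$ of $m\times n$ matrices and the space $Z=\mathbb R^m\times\mathbb M$ are Euclidean. Divergence acts on rows, and $ju=(u,\nabla u)$. The space $X=W_0^{1,p}(\Omega;\mathbb R^m)$ has the norm $\|\psi\|=\|\nabla\psi\|_p$. The space $X_\infty$ of Lipschitz maps vanishing on $\partial\Omega$ has the norm $\|\nabla\psi\|_\infty$. We write $d(z,K)$ for the distance to a set, $\operatorname{haus}$ for the Hausdorff distance and $B_\delta(\zeta)$ for a closed ball. Constants denoted $C$ depend only on $\Omega,m,p$. Pointwise relations in $x$ hold almost everywhere.

## 2 Subdifferentials, relaxed distances, hulls

For a function $f$ on a normed space, finite at $e$, the *Fréchet subdifferential* is

$$\partial f(e)=\Big\{e^*:\ \liminf_{h\to0}\frac{f(e+h)-f(e)-\langle e^*,h\rangle}{\|h\|}\ge0\Big\}.$$

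For locally Lipschitz $f$ on a reflexive space, the *limiting subdifferential* $\bar\partial f(e)$ consists of the weak limits of sequences $e_i^*\in\partial f(e_i)$ with $e_i\to e$. In finite dimensions it is nonempty and compact, and its convex hull is Clarke's generalized gradient. Adding to $f$ a function strictly differentiable at $e$ translates $\bar\partial f(e)$ by the derivative (see [20]).

Let $\mathbb T=\mathbb R^n/\mathbb Z^n$. Denote by $\mathcal T_q$ the space of fields $w=(\alpha,\tau)\in L^q(\mathbb T;Z)$ with zero mean and $\operatorname{div}\tau=0$. Smooth fields are dense in it. By the Calderón–Zygmund inequality, the operator

$$\Pi(a,\sigma)=\Big(a-\int_{\mathbb T}a,\ \ \sigma-\int_{\mathbb T}\sigma-\nabla\Delta^{-1}\operatorname{div}\sigma\Big)$$

is a bounded projection of $L^q$ onto $\mathcal T_q$ for each $q\in(1,\infty)$. It is orthogonal for $q=2$.

**Definition 1.** The *relaxed distance* to a nonempty compact set $K\subset Z$ and the *div-quasiconvex hull* of $K$ are

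$$d_q(z,K)=\inf_{w\in\mathcal T_q}\|d(z+w(\cdot),K)\|_{L^q(\mathbb T)},\qquad K^{\rm div}=\{z:\ d_q(z,K)=0\}.$$

The definition and Jensen's inequality give

$$d(z,\operatorname{co}K)\le d_q(z,K)\le d(z,K), \tag{4}$$

$$|d_q(z,K)-d_q(z',K')|\le|z-z'|+\operatorname{haus}(K,K'). \tag{5}$$

Thus $K\subset K^{\rm div}\subset\operatorname{co}K$. For $K\subset\mathbb M$ we use the same definitions without the first component. Then

$$d_q((a,\Sigma),\{a\}\times K)=d_q(\Sigma,K),\qquad(\{a\}\times K)^{\rm div}=\{a\}\times K^{\rm div}.$$

The function $d_q(\cdot,K)^q$ is the $\mathcal A$-quasiconvex envelope of $d(\cdot,K)^q$ for the constant rank operator $\mathcal A(a,\sigma)=\operatorname{div}\sigma$. Such envelopes are convex along the characteristic cone of the operator [11, Proposition 3.4]. Here this means that

$$d_q(\cdot,K)^q\ \text{ is convex along every direction }(a,\Sigma)\text{ with }\operatorname{rank}\Sigma<n. \tag{6}$$

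**Proposition 1.** *The set $K^{\rm div}$ does not depend on $q\in(1,\infty)$.*

*Proof.* Let $d_q(z,K)=0$. There are measurable $z_i:\mathbb T\to K$ and $w_i\in\mathcal T_q$ with $z_i-z-w_i\to0$ in $L^q$. Hence $(1-\Pi)(z_i-z)\to0$ in $L^q$. This sequence is bounded in every $L^s$, $1<s<\infty$, so it tends to zero in each of them by interpolation. The test fields $\Pi(z_i-z)$ give $d_s(z,K)=0$. □

**Proposition 2.** *(a) If $n=1$, then $K^{\rm div}=\{(a,\Sigma):\ a\in\operatorname{co}\{a':(a',\Sigma)\in K\}\}$.*

*(b) If $m<n$, then $d_q(z,K)=d(z,\operatorname{co}K)$ and $K^{\rm div}=\operatorname{co}K$.*

*(c) If $K\subset\mathbb M$ and all nonzero matrices in the span of $K-K$ have rank $n$, then $K^{\rm div}=K$.*

*Proof.* (a) All test fields have $\tau=0$. If $(a,\Sigma)\in K^{\rm div}$, there are therefore maps $(a_i,\sigma_i):\mathbb T\to K$ with $\sigma_i\to\Sigma$ in $L^q$ and $\int a_i\to a$. A weak limit of their distributions is a probability measure on $K\cap(\mathbb R^m\times\{\Sigma\})$ with barycenter $(a,\Sigma)$. For the opposite inclusion, use a piecewise constant $\alpha$.

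(b) By (6), $d_q(\cdot,K)^q$ is convex, so it vanishes on $\operatorname{co}K$. Now apply (4) and (5).

(c) Orthogonality of $\Pi$ and Parseval's identity give

$$d_2(\Sigma,K)^2=\inf_{s:\mathbb T\to K}\Big\{|\hat s(0)-\Sigma|^2+\sum_{\xi\in\mathbb Z^n\setminus\{0\}}\frac{|\hat s(\xi)\xi|^2}{|\xi|^2}\Big\}. \tag{7}$$

There is $\gamma\in(0,1]$ such that $|M\xi|\ge\gamma|M||\xi|$ for all real $\xi$ and all $M$ in the complexified span of $K-K$. The coefficients $\hat s(\xi)$ with $\xi\ne0$ lie in this span. So the expression in braces is at least $\gamma^2\|s-\Sigma\|_2^2\ge\gamma^2d(\Sigma,K)^2$. □

*Remark 1.* For $n=2$, rotating the rows through a right angle turns divergence-free fields into gradients. Up to this rotation, the hull of a set $K\subset\mathbb M$ is then the quasiconvex hull from the theory of microstructure [19].

## 3 Fields with prescribed divergence

In this section $K(\cdot)$ is a measurable multifunction on $\Omega$ with nonempty compact values, and $x\mapsto\max\{|z|:z\in K(x)\}$ belongs to $L^q$. We also view $K$ as a measurable map into the separable metric space of nonempty compact sets.

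The next two propositions are versions of the two halves of the relaxation theorem of Braides, Fonseca and Leoni [4]. We prove them by the usual blow-up and oscillation arguments.

**Proposition 3.** *Let $z_i=(a_i,\sigma_i)$ converge weakly in $L^q(\Omega;Z)$ to $z=(a,\sigma)$, and let $\operatorname{div}\sigma_i=a_i$. Then*

$$\|d_q(z,K)\|_q\le\liminf_{i\to\infty}\|d(z_i,K)\|_q.$$

*Proof.* Passing to a subsequence, assume that the lower limit is a limit. Assume also that $d(z_i,K)^q\,dx$ and $|z_i-z|^q\,dx$ converge weakly* to measures $\nu$ and $\mu$ on $\Omega$. Let $\nu'$ be the density of the absolutely continuous part of $\nu$. Since $\nu(\Omega)\le\lim\|d(z_i,K)\|_q^q$, it suffices to prove $d_q(z,K)^q\le\nu'$ almost everywhere.

Let $Q_r$ be the closed cube with center $x_0$ and side $r$, and put

$$e(x)=|z(x)-z(x_0)|+\operatorname{haus}(K(x),K(x_0)).$$

By Lebesgue's differentiation theorem, for almost every $x_0$ we have $r^{-n}\nu(Q_r)\to\nu'(x_0)$ and $r^{-n}\int_{Q_r}e^q\to0$ as $r\to0$. Fix such a point. Take $r$ with $Q_r\subset\Omega$ and $\mu(\partial Q_r)=0$, and a function $\chi\in C_c^\infty(\operatorname{int}Q_r;[0,1])$.

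Regard $Q_r$ as a torus and set $w_i=\Pi(\chi(z_i-z))$. The mean of $\chi(z_i-z)$ tends to zero, and

$$\operatorname{div}(\chi(\sigma_i-\sigma))=\chi(a_i-a)+(\sigma_i-\sigma)\nabla\chi\rightharpoonup0\quad\text{in }L^q.$$

The operator $\nabla\Delta^{-1}$ is compact on periodic $L^q$ functions with zero mean. Hence $w_i-\chi(z_i-z)\to0$ in $L^q$. Moreover,

$$d(z(x_0)+w_i,K(x_0))\le d(z_i,K)+e+(1-\chi)|z_i-z|+|w_i-\chi(z_i-z)|.$$

After rescaling, $w_i$ is a test field for Definition 1. Taking norms and letting $i\to\infty$, we obtain

$$r^{n/q}d_q(z(x_0),K(x_0))\le\nu(Q_r)^{1/q}+\|e\|_{L^q(Q_r)}+\Big(\int_{Q_r}(1-\chi)^q\,d\mu\Big)^{1/q}.$$

The last term tends to zero as $\chi\uparrow1$ on $\operatorname{int}Q_r$. Now divide by $r^{n/q}$ and let $r\to0$, avoiding the countably many excluded values. □

**Proposition 4.** *Let $K(x)\subset\mathbb M$ and $\sigma\in L^q(\Omega;\mathbb M)$. For each $\varepsilon>0$ there is $\tau\in L^q(\Omega;\mathbb M)$ with $\operatorname{div}\tau=0$ and*

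$$\|d(\sigma+\tau,K)\|_q\le\|d_q(\sigma,K)\|_q+\varepsilon.$$

*Proof.* The pair $(\sigma,K)$ can be approximated in the $L^q$ sense by step pairs. These take constant values $(\Sigma_l,K_l)$ on finitely many disjoint open cubes $Q^l\subset\Omega$ and equal $(0,\{0\})$ elsewhere. Both $d$ and $d_q$ satisfy (5), so it suffices to treat a step pair.

Choose smooth periodic test fields $\tau_l$ that are nearly optimal for $d_q(\Sigma_l,K_l)$. By periodic averaging we can arrange that

$$\lim_{N\to\infty}\Big\|d\Big(\sigma+\sum_l1_{Q^l}\tau_l(N\cdot),K\Big)\Big\|_q<\|d_q(\sigma,K)\|_q+\varepsilon/2.$$

Replace $1_{Q^l}$ by cut-off functions $\chi_l\in C_c^\infty(Q^l)$. Since the $\tau_l$ are bounded, this can be done with an error below $\varepsilon/4$, uniformly in $N$.

The field $\tau^N=\sum_l\chi_l\tau_l(N\cdot)$ has divergence $\sum_l\tau_l(N\cdot)\nabla\chi_l$. This tends to zero weakly in $L^q$, and hence in the norm of $X^*$ by Rellich's theorem. By the Hahn–Banach theorem it equals $\operatorname{div}r^N$ for some $r^N\to0$ in $L^q$. Take $\tau=\tau^N-r^N$ with $N$ large. □

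## 4 Weak inf-stationarity of multiple integrals

Let $L:\Omega\times Z\to\mathbb R$ be Lebesgue$\,\otimes\,$Borel measurable. Its second argument is written $\zeta=(y,F)$, and subdifferentials refer to this argument. We assume:

**(A1)** $L(\cdot,0)\in L^1$, and there are $k\in L^q$ and $c\ge0$ such that

$$|L(x,\zeta)-L(x,\zeta')|\le\big(k(x)+c|\zeta|^{p-1}+c|\zeta'|^{p-1}\big)|\zeta-\zeta'|\quad\text{for all }\zeta,\zeta'\in Z.$$

Then $J(\zeta)=\int_\Omega L(x,\zeta(x))\,dx$ is Lipschitz on bounded subsets of $L^p(\Omega;Z)$. Fix $u^\circ\in W^{1,p}(\Omega;\mathbb R^m)$ and consider $I(u)=J(ju)$ on $u^\circ+X$. Following [14, (28) and (31)], put

$$\theta_\rho[I](u)=\inf_{\|\psi\|\le\rho}I(u+\psi)-I(u),\qquad\hat\theta[I](u^\circ)=\limsup_{u\to u^\circ,\ \rho\downarrow0}\frac{\theta_\rho[I](u)}{\rho}. \tag{8}$$

Both constants are finite and nonpositive.

**Definition 2** ([14])**.** $I$ is *weakly inf-stationary* at $u^\circ$ if $\hat\theta[I](u^\circ)=0$.

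Set $K(x)=\bar\partial L(x,ju^\circ(x))$. The relation $z\in\partial L(x,\zeta)$ is product measurable in $(x,\zeta,z)$, because it can be tested with rational tolerances and increments. The measurable projection theorem then shows that $K$ is measurable. Its values are bounded by $k+2c|ju^\circ|^{p-1}\in L^q$.

Let $\pi:Z\to\mathbb R^m$ be the first projection. Call $z=(a,\sigma)\in L^q(\Omega;Z)$ *admissible* if

$$\operatorname{div}\sigma=a,\qquad a(x)\in\operatorname{co}\pi K(x).$$

The first condition says that $\int_\Omega\langle z,j\psi\rangle=0$ for all $\psi\in X$. The dual constant is

$$\eta[I](u^\circ)=\inf\{\|d_q(z,K)\|_q:\ z\text{ admissible}\}. \tag{9}$$

**Definition 3.** The *quasiconvexified Euler–Lagrange inclusion* holds at $u^\circ$ if (3) has a solution $\sigma\in L^q$ with $\operatorname{div}\sigma\in L^q$.

Equivalently, the infimum in (9) is attained and equals zero.

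The next proposition passes from subgradients of $J$ to subgradients of the integrand.

**Proposition 5.** *Let $s\in\partial J(\zeta)$ and $\varepsilon>0$. There are $\zeta'$ and $s'$ with $\|\zeta'-\zeta\|_p<\varepsilon$, $\|s'-s\|_q<\varepsilon$ and $s'(x)\in\partial L(x,\zeta'(x))$.*

*Proof.* Put $g(x,h)=L(x,\zeta(x)+h)-L(x,\zeta(x))-\langle s(x),h\rangle$. By (A1), there are $\kappa\in L^q$ and $c'\ge0$ with

$$|g(x,h)|\le\kappa(x)|h|+c'|h|^p.$$

For $M>c'$, choose a measurable minimizer $h_M(x)$ of the coercive function $g(x,\cdot)+M|\cdot|^p$. Comparison with $h=0$ gives $M|h_M|^p\le-g(x,h_M)$. Hence $|h_M|^{p-1}\le\kappa/(M-c')$, and $h_M\to0$ in $L^p$ as $M\to\infty$. Since $s\in\partial J(\zeta)$,

$$M\|h_M\|_p^p\le-\int_\Omega g(x,h_M)\,dx\le o(1)\|h_M\|_p.$$

Thus $M\|h_M\|_p^{p-1}\to0$. By minimality, $s'=s-pM|h_M|^{p-2}h_M$ is a pointwise Fréchet subgradient at $\zeta'=\zeta+h_M$. Finally, $\|s'-s\|_q=pM\|h_M\|_p^{p-1}\to0$. □

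For sufficiency we require the nonsmoothness to be confined to the gradient:

**(A2)** For almost every $x$, the function $(y,F)\mapsto L(x,y,F)-L(x,u^\circ(x),F)$ is strictly differentiable at $ju^\circ(x)$.

This holds, for example, for $L=b(x,y)W_0(x,F)+G(x,y,F)$, where $b(x,\cdot)$ and $G(x,\cdot,\cdot)$ are $C^1$ and $W_0(x,\cdot)$ is any locally Lipschitz function.

The derivative in (A2) has the form $(a^\circ(x),0)$, where $a^\circ=L_y(\cdot,ju^\circ)$. With $W(x,F)=L(x,u^\circ(x),F)$ we get

$$K(x)=\{a^\circ(x)\}\times K_0(x),\qquad K_0(x)=\bar\partial W(x,\nabla u^\circ(x)). \tag{10}$$

**Theorem 1.** *(a) Under (A1) there is an admissible $z$ with*

$$\|d_q(z,K)\|_q\le|\hat\theta[I](u^\circ)|.$$

*(b) Under (A1) and (A2),*

$$|\hat\theta[I](u^\circ)|=\eta[I](u^\circ)=\min_{\substack{\sigma\in L^q\\ \operatorname{div}\sigma=a^\circ}}\Big(\int_\Omega d_q(\sigma(x),K_0(x))^q\,dx\Big)^{1/q}. \tag{11}$$

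*Proof.* Write $\vartheta=|\hat\theta[I](u^\circ)|$.

(a) We use the fuzzy sum rule [10] in the following form. Suppose that finitely many functions on a reflexive space are given, one lower semicontinuous and the others locally Lipschitz, and that their sum has a finite local minimum at $e$. Then they have Fréchet subgradients, at points arbitrarily close to $e$, whose sum is arbitrarily small in norm.

Let $\gamma>\gamma'>\vartheta$. There are $u$ arbitrarily close to $u^\circ$ and arbitrarily small $\rho$ with $\theta_\rho[I](u)>-\gamma'\rho$. Ekeland's principle [9] gives $u_1$ with $\|u_1-u\|\le\gamma'\rho/\gamma<\rho$ which minimizes $I+\gamma\|\cdot-u_1\|$ on $B_\rho(u)$. Consequently $ju_1$ is a local minimizer in $L^p(\Omega;Z)$ of the sum of three functions:

- the functional $J$;
- the function $(y,F)\mapsto\gamma\|F-\nabla u_1\|_p$, whose subgradients have the form $(0,r)$ with $\|r\|_q\le\gamma$;
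- the indicator of the closed affine subspace $j(u^\circ+X)$, whose subgradients are the pairs $(a,\sigma)$ with $\operatorname{div}\sigma=a$.

Apply the sum rule and then Proposition 5, and let $\gamma\downarrow\vartheta$. We obtain $\zeta_i\to ju^\circ$ in $L^p$ and fields $s_i$, $r_i$, $z_i=(a_i,\sigma_i)$ such that

$$s_i(x)\in\partial L(x,\zeta_i(x)),\qquad\operatorname{div}\sigma_i=a_i,$$

$$\|s_i+(0,r_i)-z_i\|_q\to0,\qquad\limsup_i\|r_i\|_q\le\vartheta.$$

Along a subsequence, $\zeta_i$ converges almost everywhere and has a majorant in $L^p$. By (A1), the $s_i$ then have a majorant in $L^q$. Every cluster point of $s_i(x)$ lies in $K(x)$, so $\|d(s_i,K)\|_q\to0$ by dominated convergence. It follows that

$$\limsup_i\|d(z_i,K)\|_q\le\vartheta,\qquad\|d(a_i,\pi K)\|_q\to0.$$

The sequence $z_i$ is bounded, and we may assume $z_i\rightharpoonup z=(a,\sigma)$. Then $\operatorname{div}\sigma=a$. The functional $a\mapsto\|d(a,\operatorname{co}\pi K)\|_q$ is convex and continuous, so it vanishes at the weak limit. Thus $z$ is admissible, and Proposition 3 gives the estimate.

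(b) By (10), the admissible fields are the pairs $(a^\circ,\sigma)$ with $\operatorname{div}\sigma=a^\circ$. We shall prove that each of them satisfies

$$\vartheta\le\|d(\sigma,K_0)\|_q. \tag{12}$$

Applying (12) to the fields $\sigma+\tau$ of Proposition 4 then gives $\vartheta\le\|d_q(\sigma,K_0)\|_q$. Together with (a), this proves (11), including attainment of the minimum.

We need Alberti's theorem [2, Theorem 1], applied to each row. For every bounded measurable $V:\Omega\to\mathbb M$ and every $\varepsilon\in(0,1)$ there are $\phi\in X_\infty$ and a measurable set $A\subset\Omega$ with

$$|A|\le\varepsilon|\Omega|,\qquad\nabla\phi=V\ \text{ on }\Omega\setminus A,\qquad\|j\phi\|_\infty\le C_0\varepsilon^{-1}\|V\|_\infty, \tag{13}$$

where $C_0$ depends only on $\Omega$ and $m$. For $n=1$ this is elementary: add a constant to $V$ on an interval of length $\varepsilon|\Omega|$ so that its integral vanishes.

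Fix an admissible $z=(a^\circ,\sigma)$ and put $\beta(x)=d(\sigma(x),K_0(x))$. Let $0<\varepsilon<\min\{1,1/(2C_0)\}$. By the definition of $K_0$ and Aumann's selection theorem, there are measurable $V$ and $s$ with

$$|V(x)|\le\varepsilon^2,\qquad s(x)\in\partial W(x,\nabla u^\circ(x)+V(x)),\qquad|s(x)-\sigma(x)|\le\beta(x)+\varepsilon.$$

Take $\phi$ and $A$ from (13) and put $u_\varepsilon=u^\circ+\phi$. Then

$$\|ju_\varepsilon-ju^\circ\|_\infty\le C_0\varepsilon,\qquad s(x)\in\partial W(x,\nabla u_\varepsilon(x))\ \text{ for }x\notin A. \tag{14}$$

Next, write

$$L(x,y,F)=W(x,F)+\langle a^\circ(x),y-u^\circ(x)\rangle+E(x,y,F).$$

By (A1), $L(x,\cdot)$ has a Lipschitz constant $R(x)$ on $B_1(ju^\circ(x))$, with $R\in L^q$. Let $\lambda_\varepsilon(x)$ be the least Lipschitz constant of $E(x,\cdot)$ on $B_{2C_0\varepsilon}(ju^\circ(x))$. Then $\lambda_\varepsilon\le3R$, and $\lambda_\varepsilon\to0$ pointwise as $\varepsilon\to0$ by (A2). Therefore

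$$\beta_\varepsilon:=\varepsilon+\lambda_\varepsilon+(R+|z|)1_A\to0\quad\text{in }L^q.$$

For $h=(h_0,H)\in Z$, let $\omega(x,h)$ be the least nonnegative number such that

$$L(x,ju_\varepsilon+h)-L(x,ju_\varepsilon)\ge\langle z,h\rangle-\beta|H|-\beta_\varepsilon|h|-\omega(x,h)|h|. \tag{15}$$

We have $\omega(x,h)\to0$ as $h\to0$. Outside $A$ this follows from (14) and the decomposition of $L$. On $A$ it follows from the Lipschitz bound $R$.

By (A1), $\omega(x,h)\le\kappa(x)+c'|h|^{p-1}$ for some $\kappa\in L^q$ and $c'\ge0$. Every null sequence in $L^p$ has a dominated subsequence converging almost everywhere. Hence $\|\omega(\cdot,j\psi)\|_q\to0$ as $\psi\to0$ in $X$.

Put $h=j\psi(x)$ in (15) and integrate. The term $\langle z,j\psi\rangle$ integrates to zero. Hölder's and Poincaré's inequalities give

$$\liminf_{\psi\to0}\frac{I(u_\varepsilon+\psi)-I(u_\varepsilon)}{\|\psi\|}\ge-\|\beta\|_q-C\|\beta_\varepsilon\|_q. \tag{16}$$

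Letting $\varepsilon\to0$ and using (14) and (8), we obtain (12). □

**Corollary 1.1.** *Under (A1), weak inf-stationarity at $u^\circ$ implies the quasiconvexified Euler–Lagrange inclusion. Under (A1) and (A2), $I$ is weakly inf-stationary at $u^\circ$ if and only if there is $\sigma\in L^q$ with*

$$\operatorname{div}\sigma=L_y(x,u^\circ,\nabla u^\circ),\qquad\sigma(x)\in K_0(x)^{\rm div}.$$

**Corollary 1.2.** *Solvability of Clarke's inclusion (2) is equivalent to weak inf-stationarity for all $L$ and $u^\circ$ satisfying (A1) and (A2) if and only if $m<n$.*

*Proof.* Combine Corollary 1.1 with Proposition 2(b) if $m<n$, and with Example 1 below if $m\ge n$. □

Denote by $\partial^sI(u^\circ)$ the set of norm limits of sequences $\ell_i\in\partial I(u_i)$ with $u_i\to u^\circ$. The next corollary shows what is lost when norm limits are replaced by weak ones.

**Corollary 1.3.** *Under (A1) and (A2), with $\sigma$ ranging over measurable fields,*

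$$\partial^sI(u^\circ)=\{a^\circ-\operatorname{div}\sigma:\ \sigma(x)\in K_0(x)^{\rm div}\},$$

$$\bar\partial I(u^\circ)=\{a^\circ-\operatorname{div}\sigma:\ \sigma(x)\in\operatorname{co}K_0(x)\}.$$

*Proof.* Every $\ell\in X^*$ equals $-\operatorname{div}g$ for some $g\in L^q$. By [14, Propositions 15 and 16], $\ell\in\partial^sI(u^\circ)$ if and only if $u\mapsto I(u)-\int\langle g,\nabla u\rangle$ is weakly inf-stationary at $u^\circ$. Corollary 1.1 for the integrand $L-\langle g,F\rangle$ gives the first formula.

By Lyapunov's convexity theorem, each selection of $\operatorname{co}K_0$ is the weak limit of a sequence of selections of $K_0$. The first formula therefore gives "$\supset$" in the second. Conversely, Fatou's lemma and upper semicontinuity of Clarke's directional derivative give

$$\ell(\psi)\le\int_\Omega\max_{z\in K(x)}\langle z,j\psi(x)\rangle\,dx\qquad\text{for }\ell\in\bar\partial I(u^\circ),\ \psi\in X.$$

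The integral is the support function of the weakly compact convex set on the right of the second formula. This gives "$\subset$". □

*Remark 2.* Sufficiency fails for $p=1$. The functional $-\|\nabla u\|_1$ decreases at unit rate from every point of $W_0^{1,1}$. Yet every constant matrix of unit norm solves (3) at $u^\circ=0$.

## 5 Weak inf-stationarity for Lipschitz variations

We now replace the growth assumption by a local one:

**(A1′)** $u^\circ\in W^{1,1}$ and $L(\cdot,ju^\circ)\in L^1$. For some $\delta>0$, $q\in(1,\infty)$ and $k\in L^q$, the function $L(x,\cdot)$ is $k(x)$-Lipschitz on $B_\delta(ju^\circ(x))$.

**Definition 4.** $I$ is *weakly inf-stationary for Lipschitz variations* at $u^\circ$ if the constant $\hat\theta$ in (8), computed on $u^\circ+X_\infty$ with the norm of $X_\infty$, is zero.

Every weak local minimizer, in the classical $W^{1,\infty}$ sense, has this property.

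**Theorem 2.** *(a) Under (A1′), weak inf-stationarity for Lipschitz variations implies the quasiconvexified Euler–Lagrange inclusion.*

*(b) Under (A1′) and (A2), the two properties are equivalent.*

*Proof.* Let $P$ be the nearest point projection of $Z$ onto $B_\delta(0)$, and put

$$\tilde L(x,\zeta)=L(x,ju^\circ(x)+P\zeta).$$

This integrand satisfies (A1) with $c=0$. At the zero function it has the same sets $K(x)$, and it inherits (A2). Its integral $\tilde I(\phi)$ equals $I(u^\circ+\phi)$ for small $\phi\in X_\infty$.

(a) We use Lipschitz truncation ([1], [7, Theorem 2.3]). For $\psi\in X$ and $\rho>0$ there is $\psi'\in X_\infty$ with

$$\|\nabla\psi'\|_\infty\le\rho,\qquad|\{\psi'\ne\psi\}|\le C\rho^{-p}\|\psi\|^p.$$

Fix $t\in(0,1)$. By hypothesis there are arbitrarily small $\phi\in X_\infty$ and $\rho>0$ such that

$$\tilde I(\phi+\psi')\ge\tilde I(\phi)-t^2\rho\quad\text{whenever }\psi'\in X_\infty,\ \|\nabla\psi'\|_\infty\le\rho.$$

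Let $\psi\in X$ with $\|\psi\|\le t\rho$, and let $\psi'$ be its truncation. The set $A=\{\psi\ne\psi'\}$ has measure at most $Ct^p$. Outside it, $j(\psi-\psi')=0$ almost everywhere. Also,

$$\|\nabla(\psi-\psi')\|_p\le t\rho+\rho|A|^{1/p}\le Ct\rho.$$

Hölder's and Poincaré's inequalities now give

$$\tilde I(\phi+\psi)\ge\tilde I(\phi)-t^2\rho-Ct\rho\,\|k1_A\|_q.$$

Thus, in the space $X$,

$$|\hat\theta[\tilde I](0)|\le t+C\sup_{|A|\le Ct^p}\|k1_A\|_q.$$

The right-hand side tends to zero with $t$, and Corollary 1.1 applies to $\tilde I$.

(b) Suppose the inclusion holds. By Proposition 4 there are fields $\sigma$ with $\operatorname{div}\sigma=a^\circ$ and $\|d(\sigma,K_0)\|_q$ arbitrarily small. Apply (14) and (16) to $\tilde I$. They give points arbitrarily close to zero in $X_\infty$ at which the rate of descent in $X$ is arbitrarily small. Since $\|\psi\|\le|\Omega|^{1/p}\|\nabla\psi\|_\infty$, the same is true of the rate of descent in $X_\infty$. □

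## 6 Examples

In all examples $p=2$, and in the first three $u^\circ=0$.

**1. The convex hull is too large when $m\ge n$.** Let $D\in\mathbb M$ have rank $n$, and let $s_0\in C^1(\overline\Omega)$ be nonconstant with $|s_0|\le1$. Put

$$L=-|\langle D,F\rangle|+\langle D\nabla s_0(x),y\rangle.$$

Here $K_0=\{D,-D\}$, and $\sigma=s_0D$ solves (2). By Proposition 2(c), a solution of (3) would be $sD$ with $s(x)=\pm1$ and $\nabla s=\nabla s_0$. This is impossible, so $I$ is not weakly inf-stationary at zero.

The integrand in (11) can be computed as in Kohn [13]:

$$d_2(\Sigma,K_0)^2=\min_{|t|\le1}\Big\{|\Sigma-tD|^2+(1-t^2)\min_{|\xi|=1}|D\xi|^2\Big\}.$$

The lower bound follows from (7), and laminates with rational normals approach it.

**2. The hull cannot be omitted.** Let $m=1$, $n\ge2$, $\Omega=(0,1)^n$ and $L=-|F_1|+y$. Then $K_0=\{e_1,-e_1\}$, and its hull is the segment between these points. The field $\sigma=x_1e_1$ solves (3), so $I$ is weakly inf-stationary at zero. No field with values in $K_0$ has divergence $1$.

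**3. A nonnegative energy density.** Let $m=n=2$ and let $\Omega$ be the unit disc. Denote by $E_1$ the identity matrix and by $E_2$ the rotation through $\pi/2$. Put

$$L=\min\{\langle E_1,F\rangle^+,\langle E_2,F\rangle^+\}+\langle f(x),y\rangle,$$

where $f$ is smooth, uniformly small, supported in $B_{1/2}(0)$, and $\int f\ne0$. Then $K_0=[0,E_1]\cup[0,E_2]$, which equals its hull by Proposition 2(c).

For $\sigma=s_1E_1+s_2E_2$, the equation $\operatorname{div}\sigma=f$ reads $2\,\partial s/\partial\bar x=f$ in complex notation, with $s=s_1+is_2$. Adding $(1+i)/3$ to the Cauchy transform of $f/2$ gives a solution with values in the triangle $\operatorname{co}K_0$. So (2) holds.

A solution with values in $K_0$ would be holomorphic on the annulus $1/2<|x|<1$, with a range that has empty interior. It would be constant there, which forces $\int f=0$. By Theorem 2, zero is not a weak local minimizer, although it satisfies Clarke's inclusion.

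**4. The distance to the rotation group.** Let $m=n$ and $L=d(F,SO(n))^2+2\langle f(x),y\rangle$ with $f\in L^2$. Then $K_0=2\nabla u^\circ-2\mathcal R(\nabla u^\circ)$, where $\mathcal R(F)$ is the set of rotations nearest to $F$.

For $n=2$, Proposition 2(c) applies. Weak inf-stationarity is equivalent to

$$\operatorname{div}(\nabla u^\circ-R)=f\quad\text{for some measurable }R(x)\in\mathcal R(\nabla u^\circ(x)).$$

For $n=3$, averages of rotations enter the inclusion. At $F=\operatorname{diag}(2,1,-1)$, the set $\mathcal R(F)$ is the circle of rotations about the first axis. Their differences annihilate $e_1$, so by (6) the hull is the whole disc.

**5. Assumption (A2) cannot be dropped from the sufficiency statement.** Let $m=n=1$, $\Omega=(0,1)$ and $u^\circ(x)=x$. Take a bounded Lipschitz function $b$ with $b'=\pm1$ almost everywhere, each value occurring on a set of positive measure in every interval. Then $\operatorname{co}\bar\partial b\equiv[-1,1]$. Put

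$$L=b(y)F+b'(x)y.$$

We have $K(x)=(b'(x)+\bar\partial b(x))\times\{b(x)\}$. By Proposition 2(a), $\sigma=b$ solves (3). However, $\int b(u)u'\,dx$ depends only on the boundary values. Hence $I$ is a nonconstant affine functional on $u^\circ+X$ and is nowhere weakly inf-stationary.
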